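# Identifying exchangeable graph models from the degrees of two nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A degree-identifiable exchangeable graph model has a canonical graphon, whose degree function $g$ is strictly increasing. Existing estimators use the degrees to order the nodes and the edges to recover the graphon. We ask whether the edges are needed. Suppose that, in each of many independent networks, we record only the size and the degrees of two random nodes. Among canonical graphons whose rows vary continuously almost everywhere, these data identify the graphon whenever $g$ is affine on no interval. The condition is sharp: an affine piece allows different models whose degree pairs have exactly the same law at every network size. Every monotone graphon, however, is identified among all graphons, with no regularity assumption. So is every canonical graphon with a singular degree distribution. We derive consistent estimators and tests that never observe an edge.

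## 1 INTRODUCTION

An exchangeable graph model (ExGM) determines its graphon only up to relabelling. Following Bickel and Chen (2009), Yang, Han, and Airoldi (2014) remove this ambiguity by working with *degree-identifiable* models, whose latent variables can be ordered by expected degree. Their estimator locates the nodes through the empirical degree distribution $\hat F$ and takes the values of the graphon from the adjacency matrix.

Here we ask whether such a model is identified by its degrees in the literal sense. The limit of $\hat F$ gives only the degree function, a function of one variable. Any further information must come from the dependence between degrees. We therefore study the smallest observation that shows this dependence.

**Estimation problem.** Independent networks of various sizes are drawn from one ExGM. From each we keep only its size and the degrees of two nodes. Recover the graphon.

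The latent variables are redrawn in every network, and we are not told whether the two nodes are adjacent.

**Contributions.** First, we determine which degree functions make this problem well posed in a class containing all continuous and piecewise continuous canonical graphons. The only obstruction is an interval on which the degree function is affine.

Second, we prove that two large families are identified against every competing graphon. One consists of all monotone graphons, and includes the $\beta$-model, rank-one models and threshold models.

Third, we give a mean square consistent 3-step estimator, and a test of any monotone null that is consistent against every other ExGM.

**Outline.** Section 2 states and proves the identifiability results. Section 3 describes the estimator, and Section 4 proves consistency. Section 5 treats testing. Section 6 discusses earlier work and what remains open.

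## 2 IDENTIFIABILITY FROM TWO DEGREES

### 2.1 Basic setup

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. To generate a network of size $N$, draw independent uniform variables $U_1,\dots,U_N$ and join each pair $i<j$ independently with probability $W(U_i,U_j)$. Define the degree and codegree functions
$$g(u)=\int_0^1W(u,w)\,dw,\qquad h(u,v)=\int_0^1W(u,w)W(v,w)\,dw,$$
and put $\Gamma(u,v)=(g(u),g(v),h(u,v))$. Let $\rho$ be the law of $g(U_1)$. Subscripts indicate the graphon when necessary. We write $f(g,g)$ for the function $f(g(u),g(v))$, and we also regard $W$ as an integral operator, so that $h$ is the kernel of $W^2$.

Let $d_i$ be the degree of node $i$, and let $\pi_N^W$ be the law of $(d_1,d_2)$ at size $N$.

**Definition 1 (Pair equivalence)** *Graphons $V$ and $W$ are pair-equivalent if $\pi_N^V=\pi_N^W$ for every $N\ge2$.*

If $n_k$ counts the nodes of degree $k$, then
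$$\mathbb E\,n_kn_l-1_{\{k=l\}}\mathbb E\,n_k=N(N-1)\pi_N(k,l).$$
Pair equivalence thus says that $\hat F$ has the same mean and covariance under both models at every size. It implies $\rho_V=\rho_W$, since $d_1/(N-1)$ converges in law to $\rho$.

**Definition 2 (The class $\mathcal C$)** *A graphon is canonical if $g$ is strictly increasing. A point $u\in(0,1)$ is a continuity point if the map $u\mapsto W(u,\cdot)\in L^1$ is continuous there. The class $\mathcal C$ consists of the canonical graphons for which almost every $u$ is a continuity point.*

By dominated convergence, $\mathcal C$ contains every canonical graphon that is continuous almost everywhere (a.e.). We use three elementary facts about canonical graphons.

- **(F1)** If $u,v$ are continuity points, $g(u_n)\to g(u)$ and $g(v_n)\to g(v)$, then $h(u_n,v_n)\to h(u,v)$. Indeed, strict monotonicity forces $u_n\to u$ and $v_n\to v$.
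- **(F2)** The functions $f(g,g)$, with $f$ a polynomial, are dense in $L^2([0,1]^2)$, because $g$ generates the Borel $\sigma$-field.
- **(F3)** Canonical graphons generating the same ExGM agree a.e. Indeed, the ExGM determines $\rho$, and hence $g$ a.e. It also determines the double-star densities $\iint W(u,v)g(u)^ig(v)^j$, so (F2) applies.

**Remark 1** *Yang et al. (2014) treat strict monotonicity of $g$ as equivalent to absolute continuity of $\rho$. A strictly increasing $g$ can have a singular law, and the distinction matters in Theorem 2 below.*

### 2.2 Main results

**Theorem 1 (Affine pieces are the only obstruction)** *Let $W\in\mathcal C$.*

*(a) If $g$ is affine on no interval, then every $V\in\mathcal C$ that is pair-equivalent to $W$ equals $W$ a.e.*

*(b) Suppose that $g$ is affine on some interval and that $\kappa\le W\le1-\kappa$ for some $\kappa>0$. Then every $L^1$ neighbourhood of $W$ contains two graphons in $\mathcal C$, both with degree function $g$, that are pair-equivalent and generate different ExGMs.*

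Call a graphon *monotone* if it is nondecreasing in each argument.

**Theorem 2 (Identification among all graphons)** *Suppose that either*

*(a) $W$ is monotone, or*

*(b) $W=K(g,g)$ for a Borel function $K$, and $\rho$ is singular with respect to Lebesgue measure.*

*Then every graphon that is pair-equivalent to $W$ generates the same ExGM as $W$.*

Case (b) covers all canonical graphons with singular $\rho$, and all stochastic blockmodels whose blocks have distinct expected degrees.

One degree cannot replace two, since the law of $d_1$ depends only on $\rho$.

### 2.3 Three lemmas

For a smooth function $\varphi(x,y,z)$ on $\mathbb R^3$, define
$$
\mathcal T_W(\varphi)=\iint\Big[(1-W)\,\big(\partial_x\partial_y\varphi\big)\circ\Gamma+W\,\big((\partial_x+\partial_z)(\partial_y+\partial_z)\varphi\big)\circ\Gamma\Big]\,du\,dv. \tag{1}
$$
The integrand can also be written $\varphi_{xy}+W(\varphi_{xz}+\varphi_{yz}+\varphi_{zz})$. Hence $|\mathcal T_W(\varphi)|\le4\|\varphi\|$, where $\|\varphi\|$ is the largest absolute value of a second partial derivative on $[0,1]^3$.

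The first lemma says that two degrees reveal exactly $\mathcal T_W$.

**Lemma 1 (What two degrees measure)** *Fix an infinite set of sizes. For each polynomial $p$, the number $\mathcal T_W(p)$ is a linear function, not depending on $W$, of the laws $\pi_N^W$ at finitely many of these sizes. Moreover, the following are equivalent: $\pi_N^V=\pi_N^W$ for infinitely many $N$; $\mathcal T_V=\mathcal T_W$; and $V,W$ are pair-equivalent.*

*Proof.* Let $L=1+sx+ty+stz$. Given $U_1,U_2$, each other node independently contributes the factor $L\circ\Gamma(U_1,U_2)$ to the generating function of $(d_1,d_2)$. Including the edge between nodes 1 and 2 gives
$$\mathbb E(1+s)^{d_1}(1+t)^{d_2}=\iint\big[1-W+W(1+s)(1+t)\big]\,(L\circ\Gamma)^{N-2}.$$
Now $L_x=s$ and $L_y=t$, while $L_x+L_z=s(1+t)$ and $L_y+L_z=t(1+s)$. Therefore
$$\mathcal T_W(L^N)=N(N-1)\,st\;\mathbb E(1+s)^{d_1}(1+t)^{d_2}. \tag{2}$$
Write $(N)_r$ for the falling factorial. For $i,j\ge1$, the coefficient of $s^it^j$ in (2) is
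$$\sum_{k=0}^{\min(i,j)}\frac{(N)_{i+j-k}}{(i-k)!\,(j-k)!\,k!}\,\mathcal T_W(x^{i-k}y^{j-k}z^k)=N(N-1)\,\mathbb E\binom{d_1}{i-1}\binom{d_2}{j-1}. \tag{3}$$

The left side is a polynomial in $N$ of degree at most $i+j$, and its falling factorials are linearly independent. Interpolation at any $i+j+1$ sizes therefore recovers each term. Every monomial occurs in some instance of (3), apart from the pure powers of $x$ or of $y$, on which $\mathcal T_W$ vanishes. This proves the first assertion.

Polynomials are dense for $\|\cdot\|$, so infinitely many sizes determine $\mathcal T_W$. Conversely, $\mathcal T_W$ determines every $\pi_N^W$ by (2). ∎

The next lemma reduces identification of $W$ to identification of $h$. Every polynomial $f(x,y)$ can be written $F_x+F_y$, with $F(x,y)=\int_0^xf(s,y-x+s)\,ds$. Taking $\varphi=zF$ in (1) gives
$$\iint W\,f(g,g)=\mathcal T_W(zF)-\iint h\,F_{xy}(g,g). \tag{4}$$

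**Lemma 2 (Codegrees suffice)** *Let $V,W$ be pair-equivalent. Suppose that $h_V=H(g_V,g_V)$ and $h_W=H(g_W,g_W)$ a.e. for one Borel function $H$. Then $V=K(g_V,g_V)$ and $W=K(g_W,g_W)$ a.e. for one Borel function $K$. In particular, they generate the same ExGM.*

*Proof.* Let $\Pi$ be conditional expectation given $g_V$, acting on $L^2[0,1]$. If $\Pi q=0$, then
$$\|Vq\|_2^2=\iint h_V(u,v)q(u)q(v)\,du\,dv=0.$$
Thus $V=V\Pi$, and symmetry gives $V=\Pi V\Pi$. This means that $V=K_V(g_V,g_V)$ a.e. for some bounded Borel $K_V$. Likewise $W=K_W(g_W,g_W)$.

By (4), $\iint f\,(K_V-K_W)\,d\rho\,d\rho=0$ for every polynomial $f$. So $K_V=K_W$ a.e. with respect to $\rho\otimes\rho$. Both models amount to drawing independent labels from $\rho$ and joining them according to this common kernel. ∎

The third lemma shows how to read $h$ from the support of $\mathcal T_W$.

**Lemma 3 (The codegree surface is visible)** *Let $W$ be canonical, with $g$ affine on no interval, and let $u,v$ be continuity points. For every open box $B$ containing $\Gamma(u,v)$, there is $\varphi\in C_c^\infty(B)$ with $\mathcal T_W(\varphi)\ne0$.*

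*Proof.* Write $B=B_1\times B_2\times B_3$. Choose $\chi\in C_c^\infty(B_3)$ equal to 1 on an open interval $J_3$ containing $h(u,v)$. By (F1), there are open intervals $J_1\subset B_1$ and $J_2\subset B_2$, containing $g(u)$ and $g(v)$ respectively, such that $h(u',v')\in J_3$ whenever $g(u')\in J_1$ and $g(v')\in J_2$.

Take $\varphi=\alpha(x)\beta(y)\chi(z)$ with $\alpha\in C_c^\infty(J_1)$ and $\beta\in C_c^\infty(J_2)$. All terms of (1) involving a $z$-derivative vanish, so
$$\mathcal T_W(\varphi)=\int\alpha'\,d\rho\int\beta'\,d\rho.$$

If the first factor vanished for every $\alpha$, then $\rho$ would have a constant density $c$ on $J_1$. Since $g$ is continuous at $u$, all $u'<u''$ near $u$ would satisfy
$$u''-u'=\rho\big((g(u'),g(u'')]\big)=c\,\big(g(u'')-g(u')\big).$$
This would make $g$ affine near $u$. So the first factor is nonzero for some $\alpha$, and likewise the second for some $\beta$. ∎

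### 2.4 Proof of Theorem 1

**Part (a).** Both $g_V$ and $g_W$ are quantile functions of $\rho$, so they agree a.e. Let $u,v$ be continuity points of both graphons at which the degree functions agree.

By Lemmas 1 and 3, every open box around $\Gamma_W(u,v)$ supports a function $\varphi$ with $\mathcal T_V(\varphi)\neq0$. By (1), the box must contain a value of $\Gamma_V$. Hence $\Gamma_V(u_n,v_n)\to\Gamma_W(u,v)$ along some sequence, and (F1) for $V$ gives $h_V(u,v)=h_W(u,v)$.

Thus $h_V=h_W$ a.e. Equation (4) and (F2) now give $V=W$ a.e.

**Part (b).** We construct two graphons that differ by complementing the edges between two small intervals. On the product of these intervals, the integrand of (1) will be an exact mixed derivative.

*The construction.* Let $g$ have slope $\gamma>0$ on an interval $I$. Fix an integer $n\ge\gamma$ and a small $\varepsilon>0$. Choose four disjoint half-open intervals in $[0,1]$: intervals $I_1,I_2\subset I$ of length $\varepsilon$, with midpoints $\bar u_1,\bar u_2$, and intervals $J_1,J_2$ of length $n\varepsilon$. Put
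$$\tau=(n+1)\varepsilon,\qquad S=[0,1]\setminus(I_1\cup I_2),\qquad S_0=S\setminus(J_1\cup J_2).$$

Divide $I_i$ into $4n$ cells of length $\ell=\varepsilon/(4n)$. Let $a_i$ take the values $1,-1,-1,1$ periodically on these cells and vanish outside $I_i$. Its primitive $Q_i(u)=\int_0^ua_i$ vanishes outside $I_i$. Inside, it consists of $2n$ tents, each two cells wide, of heights alternately $\ell$ and $-\ell$. Consequently
$$\int a_i=\int Q_i=\int a_iQ_i=\int u\,a_i(u)\,du=0,\qquad \int a_i^2=\varepsilon. \tag{5}$$

For $u\in I_i$, define
$$
W_*(u,v)=W_*(v,u)=
\begin{cases}
\frac12+\frac\gamma\varepsilon\big(Q_i(u)a_i(v)+a_i(u)Q_i(v)\big),& v\in I_i,\\[2pt]
\frac12+\frac{\gamma}{n\varepsilon}(u-\bar u_i),& v\in J_i,\\[2pt]
\frac12,& v\in I_{3-i}\cup J_{3-i},\\[2pt]
\dfrac{g(\bar u_i)-\tau}{1-2\tau},& v\in S_0.
\end{cases}
$$
These values lie in $[0,1]$ when $\tau<\kappa$. The row at $u$ integrates to $g(\bar u_i)+\gamma(u-\bar u_i)=g(u)$.

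It remains to correct the degrees on $S$. For $u\in S$ let
$$b(u)=\int_{I_1\cup I_2}(W-W_*)(u,v)\,dv,\qquad r(u)=\frac{b(u)-\bar b/2}{|S|},$$
where $\bar b$ is the average of $b$ over $S$. On $S^2$ set $W_*(u,v)=W(u,v)+r(u)+r(v)$. Since $\int_S(r(u)+r(v))\,dv=b(u)$, every row of $W_*$ has the required degree. Also $|r|\le3\varepsilon/|S|$, so $W_*$ is a graphon for small $\varepsilon$.

Finally, put
$$W_\pm=W_*\pm\tfrac12\,(a_1\otimes a_2+a_2\otimes a_1).$$
Both are graphons with degree function $g$, and $\|W_\pm-W\|_1=O(\varepsilon)$. All but finitely many continuity points of $W$ remain continuity points, so $W_\pm\in\mathcal C$. On $I_1\times I_2$ they take values in $\{0,1\}$, and $W_+=1-W_-$ there. By (F3), they generate different ExGMs.

*The codegrees.* For $v\notin I_i$, the function $W_*(\cdot,v)$ is affine on $I_i$. Together with (5), this gives $W_*a_i=\gamma Q_i$. Squaring the operators $W_\pm$ yields
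$$h_\pm=h_*+\tfrac\varepsilon4(a_1\otimes a_1+a_2\otimes a_2)\pm\tfrac\gamma2\big(E(u,v)+E(v,u)\big),$$
where $E=Q_1\otimes a_2+a_1\otimes Q_2$.

The integrands of (1) for $W_+$ and $W_-$ therefore agree outside $I_1\times I_2$ and its transpose. By symmetry it suffices to treat $I_1\times I_2$. There, direct integration gives $h_*=c+\frac\gamma2(u+v)$ for a constant $c$, so
$$h_\pm(u,v)=c+\tfrac\gamma2\big(u+v\pm E(u,v)\big). \tag{6}$$

*The cancellation.* Inside a product of two cells, $W_\pm$ is a constant equal to 0 or 1, and (6) gives
$$\partial_uh_\pm=\partial_vh_\pm=\gamma W_\pm.$$
Since $g'=\gamma$, the integrand of (1) equals $\gamma^{-2}\partial_u\partial_v(\varphi\circ\Gamma_\pm)$. Its integral over this square is $\gamma^{-2}$ times the alternating sum of $\varphi\circ\Gamma_\pm$ at the four corners, with limits taken from inside.

Group the squares into $2\times2$ blocks, each the product of the bases of two tents. Passing from $W_+$ to $W_-$ replaces $E$ by $-E$. Consider the nine grid points of a block.

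- At the four outer corners, $E=0$.
- At the midpoint of a side, the two adjacent squares give the same limit of $E$ and enter with opposite signs. Their contributions cancel.
- At the centre, the two squares entering with a minus sign have $E=0$. The two entering with a plus sign have $E=2\ell$ and $E=-2\ell$, in some order.

The total is unchanged when $E$ is replaced by $-E$. Hence $\mathcal T_{W_+}=\mathcal T_{W_-}$, and Lemma 1 gives pair equivalence. ∎

### 2.5 Proof of Theorem 2

Let $V$ be any graphon that is pair-equivalent to $W$. In each case we verify the hypothesis of Lemma 2.

**Part (a).** For $u\le u'$, monotonicity and $0\le W\le1$ give
$$0\le h_W(u',v)-h_W(u,v)\le g_W(u')-g_W(u).$$
It follows that the function
$$H(x,y)=\inf_{u,v}\big\{h_W(u,v)+(x-g_W(u))_++(y-g_W(v))_+\big\}$$
satisfies $h_W=H(g_W,g_W)$. It is nondecreasing and 1-Lipschitz in each variable on $\mathbb R^2$. Therefore $\Delta(x,y,z)=z-H(x,y)$ is continuous and nonincreasing along each of
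$$e_1=(1,0,0),\quad e_2=(0,1,0),\quad e_3=-(1,0,1),\quad e_4=-(0,1,1).$$

Let $f\ge0$ be smooth with compact support in $\{\Delta>0\}$, and define
$$\varphi(P)=\int_{[0,\infty)^4}f\Big(P+\sum_{i=1}^4s_ie_i\Big)\,ds.$$
The linear form $x+y-2z$ equals 1 on every $e_i$. The integration is thus over a bounded set, locally uniformly in $P$, and $\varphi$ is smooth. By the fundamental theorem of calculus,
$$\partial_x\partial_y\varphi(P)=\int_{[0,\infty)^2}f(P+s_3e_3+s_4e_4)\,ds_3\,ds_4,$$
$$(\partial_x+\partial_z)(\partial_y+\partial_z)\varphi(P)=\int_{[0,\infty)^2}f(P+s_1e_1+s_2e_2)\,ds_1\,ds_2.$$
Both expressions are nonnegative. Both vanish when $\Delta(P)\le0$, and both are positive when $f(P)>0$.

Since $\Delta\circ\Gamma_W=0$, we have $\mathcal T_W(\varphi)=0$. Hence $\mathcal T_V(\varphi)=0$. The integrand of $\mathcal T_V(\varphi)$ is a convex combination of the two expressions, so $f\circ\Gamma_V=0$ a.e. Countably many choices of $f$ give $\Delta\circ\Gamma_V\le0$ a.e.

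The same argument with the vectors $-e_i$, and with $f$ supported in $\{\Delta<0\}$, gives the reverse inequality. Thus $h_V=H(g_V,g_V)$ a.e.

**Part (b).** Since $\rho$ is singular, there are smooth functions $0\le\chi_n\le1$ with $\int\chi_n\,d\rho\to1$ and $\int_0^1\chi_n\,dx\to0$. For integers $i,j,k\geq0$, put
$$\varphi_n(x,y,z)=z^k\int_0^xs^i\chi_n(s)\,ds\int_0^yt^j\chi_n(t)\,dt.$$
Its $xz$, $yz$ and $zz$ derivatives tend to zero uniformly on $[0,1]^3$. Its $xy$ derivative is $x^iy^jz^k\chi_n(x)\chi_n(y)$. For both graphons, therefore,
$$\mathcal T(\varphi_n)\to\iint g(u)^ig(v)^jh(u,v)^k\,du\,dv.$$

So $\Gamma_V$ and $\Gamma_W$ have the same moments, and hence the same law. That law is carried by the graph of $H(x,y)=\int K(x,w)K(y,w)\,\rho(dw)$, as required. ∎

## 3 THREE-STEP ESTIMATION FROM DEGREE PAIRS

Fix any sizes $2\le N_1<N_2<\cdots$. At stage $m$, we observe $(d_1,d_2)$ in $m$ networks of each of the sizes $N_1,\dots,N_m$, all independent.

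We first estimate $\mathcal T_W$. For a polynomial $p$, Lemma 1 supplies functions $\psi_1,\dots,\psi_{J(p)}$ such that
$$\mathcal T_W(p)=\sum_{j\le J(p)}\int\psi_j\,d\pi^W_{N_j}.$$
Put $M(p)=\sum_j\max|\psi_j|$.

For each smooth $\varphi$, choose polynomials $p_m$ with $\|\varphi-p_m\|\to0$. Starting from zero and proceeding slowly enough, we can arrange that $J(p_m)\le m$ and $M(p_m)\le m^{1/8}$. These choices do not depend on $W$.

Let $\hat{\mathcal T}(\varphi)$ be the formula for $\mathcal T_W(p_m)$ with the empirical laws $\hat\pi_{N_j}$ substituted. It is an average of $m$ independent terms bounded by $m^{1/8}$. Hoeffding's inequality gives
$$\mathbb P\big(|\hat{\mathcal T}(\varphi)-\mathcal T_W(\varphi)|>\epsilon_m(\varphi)\big)\le2e^{-\sqrt m/2},\qquad \epsilon_m(\varphi)=m^{-1/8}+4\|\varphi-p_m\|. \tag{7}$$

**Step 1: Degree function.** Let $\hat g$ be the empirical quantile function of the $m$ values of $d_1/(N_m-1)$ observed at size $N_m$.

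**Step 2: Codegree function.** Fix a list $(B_i,\varphi_i)_{i\ge1}$ of open rational boxes and functions $\varphi_i\in C_c^\infty(B_i)$. Choose it so that, for every rational box $B$, the functions listed with $B$ are dense in $C_c^\infty(B)$ for $\|\cdot\|$. Flag an index $i\le m$ if $|\hat{\mathcal T}(\varphi_i)|>\epsilon_m(\varphi_i)$.

Write $(x_i,y_i,z_i)$ for the centre of $B_i$. Given $(u,v)$, take the first flagged index minimizing
$$\operatorname{diam}B_i+|x_i-\hat g(u)|+|y_i-\hat g(v)|. \tag{8}$$
Let $\hat h(u,v)$ be $z_i$ truncated to $[0,1]$, or zero if nothing is flagged.

**Step 3: Graphon.** Enumerate the monomials in $x,y$ as $f_1,f_2,\dots$, and let $F_k$ correspond to $f_k$ as in (4). Put
$$\hat\theta_k=\hat{\mathcal T}(zF_k)-\iint\hat h\,(F_k)_{xy}(\hat g,\hat g),\qquad \hat\nu^2=\int_0^1\hat h(u,u)\,du.$$
Let $\hat W$ minimize
$$\sum_{k\le m}2^{-k}\min\big\{1,\ |\langle V,f_k(\hat g,\hat g)\rangle-\hat\theta_k|\big\} \tag{9}$$
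over $V\in L^2([0,1]^2)$ with $\|V\|_2\le\hat\nu$. A minimizer exists because (9) depends only on a finite-dimensional projection of $V$.

## 4 CONSISTENCY

**Theorem 3 (Consistency from degree pairs)** *If $W\in\mathcal C$ and $g$ is affine on no interval, then $\|\hat W-W\|_2^2\to0$ almost surely and in expectation as $m\to\infty$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the empirical law in Step 1 converges weakly to $\rho$ almost surely. Thus $\hat g(u)\to g(u)$ at every continuity point.

By (7) and Borel–Cantelli, almost surely for all large $m$, the estimation error is at most $\epsilon_m$ simultaneously for $\varphi_1,\dots,\varphi_m$ and $zF_1,\dots,zF_m$. Every flagged index then has $\mathcal T_W(\varphi_i)\ne0$, so its box contains a value of $\Gamma$. Conversely, each index with $\mathcal T_W(\varphi_i)\neq0$ is flagged for all large $m$.

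Let $u,v$ be continuity points, possibly equal. By Lemma 3, the minimum of (8) tends to zero. The selected boxes therefore shrink and contain points $\Gamma(u_m,v_m)$ with $g(u_m)\to g(u)$ and $g(v_m)\to g(v)$. By (F1), $\hat h(u,v)\to h(u,v)$.

Dominated convergence and (4) now give
$$\hat\theta_k\to\langle W,f_k(g,g)\rangle,\qquad \hat\nu^2\to\int_0^1h(u,u)\,du=\|W\|_2^2,$$
and $f_k(\hat g,\hat g)\to f_k(g,g)$ in $L^2$.

The objective (9) tends to zero at the feasible point $\hat\nu W/\|W\|_2$, and hence also at $\hat W$. So $\langle\hat W-W,f_k(g,g)\rangle\to0$ for every $k$. By (F2), $\hat W\to W$ weakly. Since $\limsup\|\hat W\|_2\le\|W\|_2$, the convergence is strong. Convergence in expectation follows from $\|\hat W\|_2\le1$. ∎

For monotone graphons, a minimum distance estimator needs no condition on $g$. Define
$$T_m(V)=\sum_{j\le m}2^{-j}\|\hat\pi_{N_j}-\pi^V_{N_j}\|_{\rm TV}.$$
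This is continuous in $V\in L^2$. The monotone graphons form a compact subset $\mathcal M$ of $L^1$ (Bollobás, Janson, and Riordan, 2012), and hence of $L^2$. Let $\check W$ minimize $T_m$ over $\mathcal M$.

**Theorem 4 (Uniform consistency for monotone graphons)** *As $m\to\infty$,*
$$\sup_{W\in\mathcal M}\mathbb E_W\|\check W-W\|_2^2\to0.$$

*Proof.* Put $D(V,W)=\sum_{j\ge1}2^{-j}\|\pi^V_{N_j}-\pi^W_{N_j}\|_{\rm TV}$. Suppose $V,W\in\mathcal M$ and $D(V,W)=0$. By Lemma 1 they are pair-equivalent, so their nondecreasing degree functions agree a.e. The proof of Theorem 2(a) and Lemma 2 then give $V=W$ a.e. By compactness, $\|V-W\|_2\to0$ uniformly on $\mathcal M^2$ as $D(V,W)\to0$.

The law $\pi_N$ has at most $N^2$ atoms, so every graphon satisfies
$$\mathbb E_WT_m(W)\le\eta_m:=\sum_{j\ge1}2^{-j}\min\{1,N_j/\sqrt m\}\to0. \tag{10}$$
Finally, $D(\check W,W)\le2T_m(W)+2^{-m}$. ∎

## 5 HYPOTHESIS TESTING

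Let $W_0$ satisfy either condition of Theorem 2. To test whether $W_0$ generates the data, reject when $T_m(W_0)$ exceeds its $(1-\alpha)$ quantile under $W_0$. This quantile can be simulated.

By (10) and Markov's inequality, the critical value is at most $\eta_m/\alpha$. If the true graphon $V$ generates any other ExGM, then $T_m(W_0)\to D(V,W_0)$ in probability. This limit is positive by Lemma 1 and Theorem 2. The test therefore has level at most $\alpha$ and is consistent against every alternative ExGM.

Yang et al. (2014) illustrate their test with the null $W_Q(u,v)=(u^2+v^2)/4$. For this null, one linear statistic detects every alternative that the degree distribution misses. Put $R=z-xy-1/180$.

**Proposition 1 (The quadratic null)** *Let $V$ be any graphon with $\rho_V=\rho_{W_Q}$. Then $\mathcal T_V(R^{12})\ge0$, with equality if and only if $V$ and $W_Q$ generate the same ExGM. The number $\mathcal T_V(R^{12})$ is a fixed linear function of $\pi^V_2,\dots,\pi^V_{24}$.*

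*Proof.* The degree function of $W_Q$ takes values in $[1/12,1/3]$ and has mean $1/6$ and variance $1/180$. Also $W_Q=g(u)+g(v)-1/6$, so $R\circ\Gamma_{W_Q}=0$.

For $\varphi=R^{12}$, the two derivatives in (1) are
$$12R^{10}(11xy-R)\qquad\text{and}\qquad12R^{10}\big(11(1-x)(1-y)-R\big).$$
In particular $\mathcal T_{W_Q}(R^{12})=0$. At almost every value of $\Gamma_V$, we have $x,y\in[1/12,1/3]$ and $z\le x\le12xy$. Both final factors are then at least $1/180$, so
$$\mathcal T_V(R^{12})\ge\frac1{15}\iint\Big(h_V-g_V\otimes g_V-\frac1{180}\Big)^{10}.$$

Suppose the left side vanishes, and put $\xi=g_V-1/6$. Then $h_V=g_V\otimes g_V+1/180$, so $V$ annihilates every function orthogonal to $1$ and $\xi$. Since $V$ is symmetric and $V1=g_V$,
$$V=\tfrac16+\xi\otimes1+1\otimes\xi+\lambda\,\xi\otimes\xi$$
for some $\lambda$. Its codegree function is $g_V\otimes g_V+\frac1{180}(1+\lambda\xi)\otimes(1+\lambda\xi)$, which forces $\lambda=0$. Thus $V=g_V(u)+g_V(v)-1/6$, and it generates the same ExGM as $W_Q$.

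Finally, the nonconstant monomials of $R^{12}$ occur in (3) with $i=j\le12$. The left side of (3) then has degree at most 24 in $N$ and vanishes at $N=0,1$. The sizes $2,\dots,24$ therefore suffice for interpolation. ∎

## 6 DISCUSSION

The closest identification theorem is due to Bickel, Chen, and Levina (2011). They recover a graphon from the limiting joint law of generalized degrees, which count the paths of each length leaving a node. They assume simple eigenvalues and that no eigenfunction is orthogonal to the constants. Sogan and Rebafka (2026b) similarly enrich degrees with rooted motif counts in order to separate latent positions. Our results use ordinary degrees and have no spectral hypothesis. In exchange, they need replicated networks.

Degree sorting underlies the estimators of Yang et al. (2014) and Chan and Airoldi (2014). It was extended to sparse graphs by Borgs et al. (2021) and to collections of networks by Sogan and Rebafka (2026a). All of these methods observe the edges.

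Delmas, Dhersin, and Sciauveau (2021) prove a central limit theorem for $\hat F$, with a covariance that depends on more than $g$. Lunde and Lahiri (2026) study sparse models. These works describe the fluctuations for a given graphon, whereas Theorems 1 and 2 concern the inverse problem for the exact covariance. Ouadah, Robin, and Latouche (2020) test a graphon with a degree mean square statistic, whose expectation depends only on $\rho$.

When the same labelled nodes are observed repeatedly with fixed edge probabilities, the joint cumulants of two degrees isolate their shared edge and identify its probability; see Tseng (2026) and the references there. That argument is unavailable in an ExGM. The latent variables change between networks, and the shared edge is confounded with common neighbours. Theorem 1(b) shows that this confounding can be exact.

A related question of Sós asks whether the laws of the total edge count determine a graphon; see Cooley, Kang, and Pikhurko (2022). The edge count is not a function of two degrees.

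Some ingredients of the proofs are classical. Forcing structure by making a nonnegative integrand vanish is standard in the study of finitely forcible graphons (Lovász and Szegedy, 2011). The test function in Theorem 2(a) is a convolution with a multivariate truncated power. The cancellation in Theorem 1(b) was suggested by the box spline with the same four directions (de Boor, Höllig, and Riemenschneider, 1993), and the perturbation there is a block version of the usual degree-preserving edge switch.

### 6.1 Concluding remarks

For the models covered by Theorems 1(a) and 2, the mean and covariance of the degree histogram, across network sizes, contain the entire graphon. Within $\mathcal C$, identification can fail only when the degree distribution is uniform on some interval.

Several questions remain. The graphons in Theorem 1(b) have jumps, and we have not settled whether two *continuous* canonical graphons can be distinct and pair-equivalent. Any such pair must be non-monotone and have a degree function with an affine piece. We also do not know whether the laws of the full degree sequence identify every canonical graphon. Finally, we prove no rates. The interpolation in (3) amplifies noise, and the estimators here are meant to establish consistency, not to be used at moderate sample sizes.
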